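\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{Exact capacities of real-constrained neural networks\\ in complex spaces at every margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much storage capacity a complex perceptron loses when its pre-activations are required to be real. At every margin, including the nonconvex range of negative margins, the constrained and unconstrained capacities exist and satisfy $1/\alpha_r=1/\alpha_c+1/2$. At nonnegative margins we give their ratio in closed form and prove a central limit theorem for each. At margin zero the ratio is $1/3$, and we find the exact laws in every dimension. No replicas are used. The proof couples the constrained network with $N$ complex weights and $P$ patterns to a real Gaussian perceptron with $2N-P$ weights, with an error of order $N^{-1/6}\log^{10}N$ uniformly over the sphere. The coupling comes from the rigidity of the K\"ahler angles of a random real subspace.
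\end{abstract}

\textbf{AMS MSC Classifications (2020):} 82B44, 60B20, 82C32, 60D05, 60F05

\tableofcontents

\section{Introduction}

Complex weights are natural when data carry a phase, but the output of a network is often required to be real. Gracyk \cite{Gracyk} asked what this requirement costs in the simplest model, a single complex neuron storing $P$ random patterns with $N$ weights. The cost is measured by the ratio $\Gamma=\alpha_r/\alpha_c$ of the storage capacities with and without the requirement. Theorem 1 of \cite{Gracyk} expresses $\Gamma$ through limits of saddle point functions. It assumes an exchange of limits and an asymptotic form for certain branching coefficients, its derivation uses a replica symmetric ansatz, and its formula contains an undetermined parameter $\rho_c$. The numerical information it states is $0\le\Gamma\le1$.

The identification of $\C^N$ with $\R^{2N}$ suggests a simple answer. Each pattern imposes one real linear equation, so one may hope to be left with a real perceptron with $2N-P$ weights. The obstacle is that the equations and the margin inequalities are built from the same patterns. The subspace cut out by the equations is a function of the matrix that defines the inequalities, and the restriction of that matrix to the subspace is not Gaussian. We show that it is nevertheless within $o(1)$ of a Gaussian matrix in operator norm, although both matrices have norm of order $\sqrt N$.

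\textbf{Our contributions.} We prove:
\begin{enumerate}
\item[i.] almost sure convergence of both capacities, and the identity $1/\alpha_r=1/\alpha_c+1/2$, for every real margin $\kappa$;
\item[ii.] a closed form for $\Gamma$, and Gaussian fluctuations with explicit variances, for $\kappa\ge0$;
\item[iii.] the exact distribution of each capacity at $\kappa=0$, for every $N$;
\item[iv.] the coupling just described, which does not depend on the form of the margin constraints;
\item[v.] a formula for the real-constrained Gardner volume below capacity, for $\kappa>0$.
\end{enumerate}

\textbf{Related work.} The closest work is \cite{Gracyk}, from which we take the model and the question. The same constraints occur in wireless precoding under the name of strict phase rotation \cite{LM}.

The unconstrained complex model is a real perceptron in dimension $2N$, so the value of $\alpha_c$ for $\kappa\ge0$ is classical. The zero margin case is due to Wendel and Cover \cite{Wendel,Cover}. Gardner's prediction for positive margins \cite{Gardner} was proved by Shcherbina and Tirozzi \cite{ST}; see also \cite{Talagrand}. Stojnic \cite{Stojnic} derived the capacity from Gordon's inequality \cite{Gordon}, by an argument later formalized as the convex Gaussian min-max theorem \cite{TOH}. An extension of that theorem treats regression with complex variables \cite{BP}. It is a tool for the leading order of convex problems, whereas we also need fluctuations and nonconvex problems.

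For the real perceptron at negative margins, Montanari, Zhong and Zhou \cite{MZZ} gave bounds that match as the margin tends to $-\infty$. Two recent preprints of OpenAI determine the limiting free energy for bounded continuous potentials \cite{OAIa} and prove a sharp threshold at margin $-1$ \cite{OAIb}. We use \cite{OAIa} as an input, for $\kappa<0$ only. The plan of passing from subextensive energy to an exact solution by a repair step appears in \cite{OAIb}. We include a proof of this kind because we need every negative margin, with room to perturb the margin.

Our rigidity estimate uses loop equations, following the approach of \cite{Johansson,BEY,BMP} to $\beta$-ensembles. We prove it directly, since we need uniformity in a regime where a spectral gap closes.

\section{Notations and conventions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\one$ for the all-ones vector. Inequalities and positive parts of vectors are taken coordinatewise. A \emph{standard Gaussian} matrix has independent real $\mathcal N(0,1)$ entries, and $G$ always denotes one of size $P\times d$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on $N$ or $d$.

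For a real matrix $M$ with $P$ rows, let $S_+=\{u\in\R^P:u\ge0,\ |u|=1\}$ and define
\begin{equation}
\gamma(M)=\max_{|w|=1}\min_{\mu\le P}(Mw)_\mu,\qquad
F_M(t)=\min_{u\in S_+}\big(|M^Tu|-t\langle u,\one\rangle\big).
\end{equation}
Both are $1$-Lipschitz in $M$ for the operator norm. The minimax theorem gives
\begin{equation}\label{eq:dual}
\min_{|w|\le1}|(t\one-Mw)_+|=\max_{u\ge0,\,|u|\le1}\big(t\langle u,\one\rangle-|M^Tu|\big)=(-F_M(t))_+ .
\end{equation}
Hence for $t>0$ we have $\gamma(M)\ge t$ if and only if $F_M(t)\ge0$.

\section{Background}\label{sec:background}

Let $z^1,z^2,\dots$ be independent $\mathcal{CN}(0,I_N)$ patterns. A weight $\Theta\in\C^N$ with $|\Theta|^2=N$ has pre-activations $\Psi^\mu=N^{-1/2}\Theta^\dagger z^\mu$. For a margin $\kappa\in\R$, put
\begin{align}
P_c&=\max\{P:\text{some }\Theta\text{ has }\re\Psi^\mu\ge\kappa\text{ for all }\mu\le P\},\\
P_r&=\max\{P:\text{some }\Theta\text{ has }\re\Psi^\mu\ge\kappa\text{ and }\im\Psi^\mu=0\text{ for all }\mu\le P\}.
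\end{align}
Section \ref{sec:discussion} treats the Gaussian prior that \cite{Gracyk} uses in place of the sphere.

Set $k=\sqrt2\,\kappa$ and $w=\Theta/\sqrt N$, and let $A$ be the $P\times N$ matrix with rows $\sqrt2\,(z^\mu)^\dagger$. Identify $\C^N$ with $\R^{2N}$ and let $J$ be multiplication by $i$. The matrix $X$ of the map $w\mapsto\re Aw$ is a $P\times2N$ standard Gaussian, and $\im Aw=-XJw$. The weights with real pre-activations form the subspace
\begin{equation}
\W=\ker(XJ),
\end{equation}
which almost surely has dimension $(2N-P)_+$. Thus $P_c\ge P$ if and only if $\gamma(X)\ge k$. For $P<2N$ and any linear isometry $T:\R^{2N-P}\to\W$, we have $P_r\ge P$ if and only if $\gamma(XT)\ge k$.

We use Gaussian concentration, the bound $\PP(\|G\|>\sqrt P+\sqrt d+t)\le e^{-t^2/2}$, and the following results on the real perceptron.

\textbf{Wendel's formula} \cite{Wendel}. We have $\PP(\gamma(G)\ge0)=\PP(\Bin(P-1,\frac12)\le d-1)$.

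\textbf{Gordon's inequality} \cite{Gordon}. Let $u$ and $w$ range over compact subsets of the unit spheres of $\R^P$ and $\R^d$, and let $\psi$ be continuous. Let $G$, $g\in\R$, $\xi\in\R^P$ and $\xi'\in\R^d$ be independent standard Gaussians. Then $\min_u\max_w(u^TGw+g+\psi(u,w))$ stochastically dominates $\min_u\max_w(\langle\xi,u\rangle+\langle\xi',w\rangle+\psi(u,w))$.

\textbf{Existence of the free energy} \cite[main theorem]{OAIa}. Let $\alpha>0$, let $P=\lfloor\alpha d\rfloor$, and let $\phi$ be bounded and continuous. With $dw$ the uniform probability measure on the unit sphere,
\begin{equation}\label{eq:pressure}
\frac1d\log\int\exp\Big(\sum_{\mu\le P}\phi\big((Gw)_\mu\big)\Big)\,dw\longrightarrow\mathcal P(\alpha,\phi)
\end{equation}
in probability. The limit is a finite constant, given in \cite{OAIa} by a variational formula of Parisi type. We use only the convergence.

We now define the function that will turn out to be the capacity of the real perceptron. For $k\ge0$ let
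\begin{equation}
m(k)=\E(k-Z)_+^2=(1+k^2)\Phi(k)+k\varphi(k),\qquad a(k)=1/m(k).
\end{equation}
For $k<0$ let $\phi_k(x)=\min\{(k-x)_+,1\}$ and
\begin{equation}\label{eq:aneg}
\mathcal E(\alpha,k)=-\lim_{b\to\infty}b^{-1}\mathcal P(\alpha,-b\phi_k),\qquad a(k)=\sup\{\alpha>0:\mathcal E(\alpha,k)=0\}.
\end{equation}
The proof of Lemma 3 shows that this limit exists and that $0<a(k)<\infty$.

\section{Main result}

\textbf{Theorem 1.} \emph{Let $\kappa\in\R$ and $k=\sqrt2\,\kappa$.}
\begin{enumerate}
\item[i.] \emph{Almost surely $P_c/N\to\alpha_c=2a(k)$ and $P_r/N\to\alpha_r=2a(k)/(1+a(k))$. Consequently}
\begin{equation}
\frac1{\alpha_r}=\frac1{\alpha_c}+\frac12,\qquad \Gamma=\frac{\alpha_r}{\alpha_c}=\frac1{1+a(k)} .
\end{equation}
\item[ii.] \emph{Suppose $\kappa\ge0$. Put $m=m(k)$ and $\sigma^2=2\Var[(k-Z)_+^2]-4m>0$. Then $\Gamma=m/(1+m)$, and}
\begin{equation}
\frac{P_r-\alpha_rN}{\sqrt N}\Longrightarrow\mathcal N\Big(0,\frac{\sigma^2}{(1+m)^3}\Big),\qquad
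\frac{P_c-\alpha_cN}{\sqrt N}\Longrightarrow\mathcal N\Big(0,\frac{\sigma^2}{m^3}\Big).
\end{equation}
\item[iii.] \emph{Suppose $\kappa=0$. For all $N,P\ge1$,}
\begin{equation}\label{eq:exact}
\begin{aligned}
\PP(P_r\ge P)&=\PP\big(\Bin(P-1,\tfrac12)\le2N-P-1\big),\\
\PP(P_c\ge P)&=\PP\big(\Bin(P-1,\tfrac12)\le2N-1\big).
\end{aligned}
\end{equation}
\end{enumerate}
The almost sure statements hold however the patterns for different $N$ are coupled. The proof is in Appendix \ref{app:main}.

\subsection{Subsidiary results}

The central step is the following coupling.

\textbf{Proposition.} \emph{Fix $\epsilon,D>0$. Let $\epsilon N\le P\le(2-\epsilon)N$ and $d=2N-P$. On an extension of the probability space there are a linear isometry $T:\R^d\to\W$ and a $P\times d$ standard Gaussian matrix $G$ such that, with probability at least $1-CN^{-D}$,}
\begin{equation}\label{eq:coupling}
\|XT-G\|\le CN^{-1/6}\log^{10}N .
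\end{equation}

We deduce it by comparing two sets of principal angles. Let $1\le r\le N$ and let $E$ be a uniformly random $r$-dimensional subspace of $\R^{2N}$. Let $\vartheta_1\le\dots\le\vartheta_r$ be the principal angles between $E$ and $E'$, where
\begin{center}
in case (R), $E'$ is a fixed $r$-dimensional subspace;\qquad in case (C), $E'=JE$.
\end{center}
In case (C) these are the multiple K\"ahler angles of $E$ \cite{Tasaki}.

\textbf{Lemma 1.} \emph{The $\vartheta_i$ consist of $n$ angles $\theta_1,\dots,\theta_n\in(0,\pi/2)$, each repeated $\beta$ times, together with $\ell'$ angles equal to $\pi/2$. The unordered $\theta_i$ have density}
\begin{equation}\label{eq:density}
p(\theta)\propto\prod_{i<j}|\sin(\theta_i-\theta_j)\sin(\theta_i+\theta_j)|^\beta\prod_i\sin^{2\ell}\theta_i\,\cos^{2\ell'}\theta_i .
\end{equation}
\emph{Here $(\beta,n,\ell,\ell')$ equals $(1,r,N-r,0)$ in case (R) and $(2,\lfloor r/2\rfloor,N-r+\frac12,r-2\lfloor r/2\rfloor)$ in case (C). In both cases $\PP(\sin\vartheta_1<N^{-D-3})\le CN^{-D}$ for each $D>0$.}

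The two laws have different symmetry classes, but they concentrate at the same locations.

\textbf{Lemma 2.} \emph{Fix $\epsilon,D>0$ and let $\epsilon N\le r\le N$. There are deterministic angles $\chi_1,\dots,\chi_r$, the same in cases (R) and (C), such that with probability at least $1-CN^{-D}$,}
\begin{equation}
\max_i|\sin\vartheta_i-\sin\chi_i|\le CN^{-2/3}\log^{10}N .
\end{equation}

The last two lemmas concern the real perceptron. They are stated so that they survive the error in \eqref{eq:coupling}.

\textbf{Lemma 3.} \emph{Let $k\ne0$. Then $0<a(k)<\infty$. Suppose $P/d\to\alpha\in(0,\infty)$ with $\alpha\ne a(k)$. There is $\delta>0$ such that, with probability at least $1-Ce^{-cd}$, we have $\gamma(G)\ge k+\delta$ if $\alpha<a(k)$, and $\gamma(G)\le k-\delta$ if $\alpha>a(k)$.}

\textbf{Lemma 4.} \emph{Let $k>0$, with $m$ and $\sigma$ as in Theorem 1. If $d\to\infty$ and $\sqrt d-\sqrt{Pm}\to b\in\R$, then $F_G(k)\Rightarrow\mathcal N(b,\sigma^2/(8m))$.}

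\subsection{Analysis and closed forms of main result}\label{sec:closed}

For $\kappa\ge0$, Theorem 1 reads
\begin{equation}
\Gamma(\kappa)=1-\frac1{1+(1+2\kappa^2)\Phi(\sqrt2\kappa)+\sqrt2\kappa\,\varphi(\sqrt2\kappa)} .
\end{equation}
At $\kappa=0$ we get $\alpha_r=4/3$, $\alpha_c=4$ and $\Gamma=1/3$, with limiting variances $4/27$ and $4$. The ratio increases strictly to $1$, and $1-\Gamma\sim1/(2\kappa^2)$ as $\kappa\to\infty$. The real constraint therefore halves the capacity at exactly one margin, $\kappa\approx0.333$. For $\kappa<0$ we have $\alpha_c\ge4$, so $\Gamma\le1/3$. At every margin $\alpha_r=2(1-\Gamma)<2$.

The variance is explicit as well, since $\E(k-Z)_+^4=(k^4+6k^2+3)\Phi(k)+(k^3+5k)\varphi(k)$. To see that it is positive, put $m_1=\E(k-Z)_+\ge(2\pi)^{-1/2}$. Then $m=km_1+\Phi(k)$ and $2m_1-k=\E|k-Z|\ge(2/\pi)^{1/2}$. The Hermite coefficients of degrees one and two give $\Var[(k-Z)_+^2]\ge4m_1^2+2\Phi(k)^2$. Hence
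\begin{equation}
\sigma^2/2\ge2m_1(2m_1-k)-2\Phi(k)(1-\Phi(k))\ge2/\pi-1/2>0 .
\end{equation}

\subsection{Additional discussion of main result}\label{sec:discussion}

The coupling also determines the size of the version space below capacity. Let $V_r$ be the fraction of the unit sphere of $\W$ on which $Xw\ge k\one$. This is the spherical Gardner volume with the factors $\delta(\im\Psi^\mu)$ inserted, divided by its value without the margin constraints.

\textbf{Theorem 2.} \emph{Let $\kappa>0$ and $P/N\to\alpha\in(0,\alpha_r)$. Then, in probability,}
\begin{equation}
\frac1N\log V_r\longrightarrow\inf_{0\le q<1}\Big\{\alpha\,\E\log\Phi\Big(\frac{\sqrt q\,Z-\sqrt2\kappa}{\sqrt{1-q}}\Big)+\frac{2-\alpha}2\Big(\frac q{1-q}+\log(1-q)\Big)\Big\}.
\end{equation}

\textbf{On the Gaussian prior.} In \cite{Gracyk} the volume is measured with $\Theta\sim\mathcal{CN}(0,I_N)$, and the normalization $|\Theta|^2/N\to1$ is imposed at the end of the calculation. Our results apply with or without that normalization. If the weights range over a shell $|\Theta|^2/N=1+o(1)$, the margin changes by a factor $1+o(1)$. The slack $\delta$ in Lemma 3 absorbs this, so Theorem 1(i) is unchanged.

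If the norm is free, the Gaussian volume is positive exactly when the inequalities have a strict solution of any norm (in $\W$, for the constrained model). For $\kappa\ge0$, scaling turns this into the problem with margin zero, where strict and weak feasibility agree almost surely. The capacities then have the laws \eqref{eq:exact}, and their ratio tends to $1/3$ for every $\kappa\ge0$.

\section{Conclusions and limitations}

Requiring a pre-activation to be real costs one real weight per pattern. This accounting is correct for the capacity at every margin, for its fluctuations when $\kappa\ge0$, and for the exponential order of the Gardner volume when $\kappa>0$. For $\kappa<0$, the existence of the limits relies on the preprint \cite{OAIa}, and $a(k)$ is given by a variational formula rather than in closed form. None of our other results uses that preprint. We do not identify the joint fluctuations of $P_r$ and $P_c$, and the coupling requires Gaussian patterns.

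\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{BP} D. Bosch and A. Panahi. A novel convex Gaussian min max theorem for repeated features. \emph{AISTATS}, 2025.
\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau. Edge universality of beta ensembles. \emph{Comm. Math. Phys.} 332, 2014.
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.} 390, 2022.
\bibitem{Cover} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 1965.
\bibitem{Gardner} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21, 1988.
\bibitem{Goodman} N. Goodman. Statistical analysis based on a certain multivariate complex Gaussian distribution. \emph{Ann. Math. Statist.} 34, 1963.
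\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{Gracyk} A. Gracyk. Shortcomings and capacities of real-constrained neural networks in complex spaces. arXiv:2606.04390, 2026.
\bibitem{James} A. James. Normal multivariate analysis and the orthogonal group. \emph{Ann. Math. Statist.} 25, 1954.
\bibitem{Johansson} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91, 1998.
\bibitem{LM} A. Li and C. Masouros. Interference exploitation precoding made practical: closed-form solutions with optimal performance. arXiv:1712.07846, 2017.
\bibitem{LV} Yu. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{MZZ} A. Montanari, Y. Zhong and K. Zhou. Tractability from overparametrization: the example of the negative perceptron. \emph{Probab. Theory Related Fields} 188, 2024.
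\bibitem{OAIa} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.
\bibitem{OAIb} OpenAI. Microscopic jamming in the negative spherical perceptron. Preprint, github.com/openai/math, September 2026.
\bibitem{ST} M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.} 234, 2003.
\bibitem{Stojnic} M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.
\bibitem{Talagrand} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Volume II. Springer, 2011.
\bibitem{Tasaki} H. Tasaki. Generalization of K\"ahler angle and integral geometry in complex projective spaces. In \emph{Steps in Differential Geometry}, Debrecen, 2001.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.
\bibitem{Wendel} J. Wendel. A problem in geometric probability. \emph{Math. Scand.} 11, 1962.
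\end{thebibliography}

\appendix

\section{Proof of Theorem 1}\label{app:main}

We assume Lemmas 1--4, which are proved in Appendix \ref{app:lemmas}.

\subsection{Part I: the real-constrained class}

\emph{Proof of the Proposition.} Write $X=S^{1/2}Q$ with $S=XX^T$. Then $Q$ is independent of $S$ and is uniform among $P\times2N$ matrices with orthonormal rows. Let $\mathcal R$ be its row space, so that $\W=(J\mathcal R)^\perp=J(\mathcal R^\perp)$. Let $\W'$ be a fixed coordinate subspace of dimension $d$. With $\Pi$ denoting orthogonal projection, put
\[
\Sigma=Q\Pi_{\W}Q^T,\qquad\Sigma'=Q\Pi_{\W'}Q^T .
\]
Each matrix is independent of $S$. Each has a law invariant under conjugation by $O(P)$, because left multiplication by an orthogonal matrix preserves both $\mathcal R$ and the law of $Q$. Moreover, $S^{1/2}\Sigma'S^{1/2}=X\Pi_{\W'}X^T$ is a Wishart matrix with $d$ degrees of freedom.

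Let $r=\min(P,d)$. Take $E=\mathcal R$ if $P\le N$, and $E=\mathcal R^\perp$ otherwise. We check that the nonzero eigenvalues of $\Sigma$ and $\Sigma'$ are the numbers $\sin^2\vartheta_i$ of cases (C) and (R), respectively. For $P\le N$ this follows from $\Sigma=I-Q\Pi_{JE}Q^T$. For $P>N$, the matrix $\Sigma$ has the same nonzero eigenvalues as the compression of $\Pi_{\mathcal R}=I-\Pi_E$ to $\W=JE$. The same argument applies to $\Sigma'$.

Let $\Delta$ be the $P\times d$ matrix with diagonal entries $\sin\vartheta_i$ from case (C) and zeros elsewhere. After extending the probability space, we can write $\Sigma=O\Delta\Delta^TO^T$, where $O$ is Haar distributed on $O(P)$ and $S,O,\Delta$ are independent. Independently of all this, draw the analogous matrix $\Delta'$ for case (R) and a Haar matrix $O'\in O(d)$. Set
\[
G=S^{1/2}O\Delta'O' .
\]
Then $GG^T$ is Wishart with $d$ degrees of freedom, and the law of $G$ is right invariant under $O(d)$. Hence $G$ is standard Gaussian.

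Since $X\Pi_{\W}X^T=(S^{1/2}O\Delta O')(S^{1/2}O\Delta O')^T$, there is an isometry $T:\R^d\to\W$ with $XT=S^{1/2}O\Delta O'$. Therefore $\|XT-G\|\le\|X\|\,\|\Delta-\Delta'\|$. We have $\|X\|\le C\sqrt N$ outside an event of exponentially small probability. Applying Lemma 2 to both $\Delta$ and $\Delta'$ gives \eqref{eq:coupling}. $\square$

\textbf{Margin zero.} If $P\le N$, then $A$ is almost surely onto and $P_r\ge P$. If $P\ge2N$, then $\W=\{0\}$ and $P_r<P$. Both cases agree with \eqref{eq:exact}.

If $N<P<2N$, then $A$ is almost surely injective, so $A\W=\operatorname{range}(A)\cap\R^P$ has dimension $d=2N-P$. For $O\in O(P)$ the matrix $OA$ has the law of $A$. Thus $A\W$ is a uniformly random subspace of $\R^P$, as is the range of $G$. The event $P_r\ge P$ says that $A\W$ contains a nonzero nonnegative vector. Its probability is therefore $\PP(\gamma(G)\ge0)$, and Wendel's formula gives \eqref{eq:exact}.

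Hoeffding's inequality and the Borel--Cantelli lemma now give $P_r/N\to4/3$ almost surely. For $P=\lceil4N/3+x\sqrt N\rceil$, the de Moivre--Laplace theorem gives $\PP(P_r\ge P)\to\Phi(-x\sqrt{27/4})$. This is (ii), because $m=\sigma^2=1/2$ at $k=0$.

\textbf{Nonzero margin.} Write $a=a(k)$. Fix $\alpha\in(0,2)$ with $\alpha\ne2a/(1+a)$, and let $P=\lceil\alpha N\rceil$ and $d=2N-P$. Then $P/d\to\alpha/(2-\alpha)$. This limit is smaller than $a$ if $\alpha<2a/(1+a)$, and larger than $a$ otherwise.

By the Proposition, $|\gamma(XT)-\gamma(G)|=o(1)$ outside an event of probability $O(N^{-2})$. By Lemma 3, with probability $1-O(N^{-2})$ we have $P_r\ge P$ in the first case and $P_r<P$ in the second. The Borel--Cantelli lemma, applied for each rational $\alpha$, proves (i) for $P_r$.

Now let $k>0$ and $P=\lceil2N/(1+m)+x\sqrt N\rceil$. Then $d-Pm=-(1+m)x\sqrt N+O(1)$ and $d\sim2Nm/(1+m)$, so
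\[
\sqrt d-\sqrt{Pm}\longrightarrow-x(1+m)^{3/2}/\sqrt{8m}.
\]
The Proposition gives $F_{XT}(k)-F_G(k)\to0$ in probability. By \eqref{eq:dual} and Lemma 4,
\[
\PP(P_r\ge P)=\PP(F_{XT}(k)\ge0)\longrightarrow\Phi\big(-x(1+m)^{3/2}/\sigma\big).
\]
Positivity of $\sigma$ was shown in Section \ref{sec:closed}. This proves (ii) for $P_r$.

\subsection{Part II: the unconstrained class}

Here we take $G=X$ and $d=2N$. For $k=0$, statement (iii) is Wendel's formula, and (i) and (ii) follow from it as above. For $k\ne0$, Lemma 3 and the Borel--Cantelli lemma give $P_c/N\to2a(k)$. For $k>0$ and $P=\lceil2N/m+x\sqrt N\rceil$ we have $\sqrt d-\sqrt{Pm}\to-xm^{3/2}/\sqrt{8m}$. Lemma 4 then gives $\PP(P_c\ge P)\to\Phi(-xm^{3/2}/\sigma)$. $\square$

\section{Additional proofs}\label{app:lemmas}

\subsection{Principal angles}

\emph{Proof of Lemma 1.} In case (R), the variables $x_i=\cos^2\theta_i$ have the null density of squared canonical correlations \cite{James}. It is proportional to
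\[
\prod_{i<j}|x_i-x_j|\prod_ix_i^{-1/2}(1-x_i)^{N-r-1/2}.
\]
Since $\cos^2\theta_j-\cos^2\theta_i=\sin(\theta_i-\theta_j)\sin(\theta_i+\theta_j)$, a change of variables gives \eqref{eq:density}.

In case (C), take $A$ and $X=S^{1/2}Q$ as before, with $r$ rows, and let $E$ be the row space of $X$. The numbers $\cos\vartheta_i$ are the singular values of the real antisymmetric matrix $B=QJQ^T$. We have
\[
AA^\dagger=XX^T-iXJX^T=S^{1/2}(I-iB)S^{1/2}.
\]
The complex Wishart matrix $W=AA^\dagger$ has density proportional to $(\det W)^{N-r}e^{-\operatorname{tr}W/2}$ on positive definite matrices \cite{Goodman}. Here $\operatorname{tr}W=\operatorname{tr}S$, and the Jacobian of $(S,B)\mapsto W$ depends only on $S$. So $B$ has density proportional to $\det(I-iB)^{N-r}$ on $\{\|B\|<1\}$.

The singular values of $B$ are $c_1,\dots,c_n$, each taken twice, together with $\ell'=r-2n$ zeros. By the Weyl integration formula for $\mathfrak{so}(r)$, the $c_i$ have density proportional to $\prod_{i<j}(c_i^2-c_j^2)^2\prod_ic_i^{2\ell'}(1-c_i^2)^{N-r}$. Substituting $c_i=\cos\theta_i$ gives \eqref{eq:density}.

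For the last claim, let $s_r$ denote the $r$-th singular value. In case (C),
\[
\sin^2\vartheta_1\ge1-\|B\|\ge s_r(A)^2/\|X\|^2 .
\]
In case (R), $\sin\vartheta_1\ge s_r(X')/\|X\|$, where $X'$ is the $r\times(2N-r)$ Gaussian restriction of $X$ to $E'^\perp$. For either matrix, $\sqrt r\,s_r$ is at least the smallest distance from a row to the span of the other rows. Each such distance is below $t$ with probability at most $t$. Take $t=N^{-D-1}$ and use $\|X\|\le C\sqrt N$. $\square$

\emph{Proof of Lemma 2.} We may assume that $N$ is large. Put $L=\log^2N$. On the circle $\R/\pi\mathbb Z$ consider the measure
\[
\nu=\frac12\sum_{i=1}^r(\delta_{\vartheta_i}+\delta_{-\vartheta_i})+\ell\delta_0
=\frac\beta2\sum_{i=1}^n(\delta_{\theta_i}+\delta_{-\theta_i})+\ell\delta_0+\ell'\delta_{\pi/2}.
\]
Its mass is $N'=r+\ell\in\{N,N+\frac12\}$. Let $\tau=\ell/N'$. For $\omega\in\C$ with $\eta=\im\omega>0$, define
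\[
h_N(\omega)=\frac i{N'}\int\cot(\omega-x)\,d\nu(x),\qquad h(\omega)=\sqrt{1-\tau^2/\sin^2\omega}.
\]
The radicand avoids $(-\infty,0]$, and we take the root with $\re h>0$. We also have $\re h_N>0$, since
\begin{equation}\label{eq:poisson}
\re\big(i\cot(\omega-x)\big)=\frac{\sinh2\eta}{2|\sin(\omega-x)|^2}.
\end{equation}

\textbf{Step 1: the loop equation.} We claim that, with probability at least $1-N^Ce^{-L}$,
\begin{equation}\label{eq:loop}
|h_N^2-h^2|\le\psi\re h_N+\psi^2\quad\text{whenever }N^{-D-4}\le\eta\le1,\qquad\text{where }\psi=\frac{C_0L}{N\eta}
\end{equation}
and $C_0$ is a constant. Fix $\omega$ and put
\[
f(x)=\tfrac12\big[\cot(\omega-x)-\cot(\omega+x)\big],\qquad u(x)=\max_\pm|\sin(\omega\pm x)|^{-1},\qquad U=\int u^2\,d\nu .
\]
Then $u\le1/\eta$, so $U\le N'/\eta^2$. By \eqref{eq:poisson}, also $U\le2N'\re h_N/\eta$. The function $f$ is odd and $\pi$-periodic, so it vanishes at $0$ and $\pi/2$. The identity $\cot a-\cot b=\sin(b-a)/(\sin a\sin b)$ gives
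\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le u(x)u(y)|\sin(x-y)| .
\end{equation}
Let $K(x,y)=(f(x)-f(y))\cot(x-y)$, with $K(x,x)=f'(x)$, so that $|K(x,y)|\le u(x)u(y)$. Define
\[
\Lambda=\beta\sum_{i<j}\big[K(\theta_i,\theta_j)+K(\theta_i,-\theta_j)\big]+\sum_i\big[2\ell K(\theta_i,0)+2\ell'K(\theta_i,\tfrac\pi2)+K(\theta_i,\theta_i)\big].
\]
For real $t$ with $|t|\le c\eta^2$, the map $x\mapsto x_t=x+t\re f(x)$ is a diffeomorphism of $(0,\pi/2)$. By \eqref{eq:lip} and the addition formula,
\[
\log\frac{\sin(x_t-y_t)}{\sin(x-y)}\ge t\re K(x,y)-Ct^2u(x)^2u(y)^2 .
\]
Letting $y\to x$ gives the corresponding bound for $\log(dx_t/dx)$. Every factor of \eqref{eq:density} is a power of $|\sin(\theta_i-y)|$ with $y\in\{\pm\theta_j,0,\pi/2\}$. Changing variables by $\theta_i\mapsto(\theta_i)_t$ in $\int p=1$ therefore yields
\[
\E\exp\big(t\re\Lambda-Ct^2U^2\big)\le1 .
\]
The same holds for $\im\Lambda$, using $\im f$. Apply Markov's inequality for each $t=\pm c\eta^22^{-j}$ with $0\le j\le\log_2(4N)$. Outside an event of probability $Ce^{-L}\log N$, both $|\re\Lambda|$ and $|\im\Lambda|$ are at most $L/|t|+C|t|U^2$ for all these $t$. Choosing $j$ with $2^j\le1+U\eta^2<2^{j+1}$, we obtain
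\begin{equation}\label{eq:Lambda}
|\Lambda|\le CL(U+\eta^{-2}).
\end{equation}

We next compute $\Lambda$. The kernel $K$ is symmetric, $K(-x,-y)=K(x,y)$ and $K(0,\pi/2)=0$. Expanding the double integral gives
\[
\beta\Lambda=\iint K\,d\nu\,d\nu-\ell^2K(0,0)+O(U),
\]
where the error collects the terms $K(\theta_i,\pm\theta_i)$ and $\ell'^2K(\pi/2,\pi/2)$. The cotangent addition formula gives
\[
K(x,y)=1+\tfrac12\cot(\omega-x)\cot(\omega-y)+\tfrac12\cot(\omega+x)\cot(\omega+y).
\]
Since $\nu$ is even, $\iint K\,d\nu\,d\nu=N'^2(1-h_N^2)$. Also $K(0,0)=1/\sin^2\omega$. Thus $\beta\Lambda=N'^2(h^2-h_N^2)+O(U)$, and \eqref{eq:Lambda} proves \eqref{eq:loop} at the point $\omega$.

In the stated region all terms of \eqref{eq:loop} are $\pi$-periodic and $N^C$-Lipschitz, and $\psi^2\ge N^{-2}$. A union bound over a grid of polynomial size proves the claim, after enlarging $C_0$. From now on we assume \eqref{eq:loop} and, by Lemma 1, that $\sin\vartheta_1\ge N^{-D-3}$.

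\textbf{Step 2: counting the angles.} Let $H=h_N-h$. Since $|h_N+h|\ge\re h_N+\re h$, we have
\[
|\re H|\,(\re h_N+\re h)\le\psi\re h_N+\psi^2 .
\]
This gives $|\re H|\le2\psi$ when $\re h_N+\re h\ge\psi$, and that bound is trivial otherwise. The gradient estimate for harmonic functions gives $|H'|\le CL/(N\eta^2)$ for $N^{-2}\le\eta\le1/2$.

The function $H$ is periodic and vanishes at $i\infty$, so it has mean zero on horizontal lines. Hence $|H|\le CL/N$ on the line $\eta=1/2$. Integrating downward gives $|H|\le CL/(N\eta)$. Cauchy's theorem on a rectangle now shows that, for every interval $I$ of length at most $\pi$,
\begin{equation}\label{eq:smooth}
\Big|\int_I\re H(x+iN^{-2})\,dx\Big|\le\frac{CL\log N}N .
\end{equation}

By the Herglotz theorem in the variable $e^{2i\omega}$, we have $h(\omega)=i\int\cot(\omega-x)\,d\nu_\tau(x)$ for a probability measure $\nu_\tau$. The boundary values of $\re h$, and the limit $\eta h(i\eta)\to\tau$ as $\eta\to0$, identify it as
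\[
\nu_\tau=\tau\delta_0+\pi^{-1}\sqrt{(1-\tau^2/\sin^2x)_+}\,dx .
\]
So $\pi^{-1}\re H(\cdot+iN^{-2})$ is the convolution of $\nu/N'-\nu_\tau$ with the periodized Cauchy law of scale $N^{-2}$. That law has mass $O(1/N)$ outside $[-1/N,1/N]$. The atoms at $0$ cancel, the rest of $\nu$ is a positive measure, and the rest of $\nu_\tau$ has density at most $1/\pi$. Applying \eqref{eq:smooth} to $[-x,x]$, enlarged and shrunk by $1/N$, we find for $0\le x\le\pi/2$ that
\begin{equation}\label{eq:count}
\big|\#\{i:\vartheta_i\le x\}-N\rho_\tau(x)\big|\le CL\log N,\qquad\rho_\tau(x)=\frac2\pi\int_0^x\sqrt{(1-\tau^2/\sin^2y)_+}\,dy .
\end{equation}
Let $\tau_0=1-r/N$, so that $0\le\tau-\tau_0\le1/N$. The integrand decreases in $\tau$, and $\rho_\tau(\pi/2)=1-\tau$. Hence $|\rho_\tau-\rho_{\tau_0}|\le1/N$, and \eqref{eq:count} holds with $\rho=\rho_{\tau_0}$ in both cases (R) and (C).

\textbf{Step 3: the edge.} We show that $s:=\sin\vartheta_1>\tau-L^5N^{-2/3}$. Suppose not. Put
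\[
q=\frac{\tau^2}{s^2}-1,\qquad\eta=\frac{L^3}{N\sqrt q},\qquad\omega=\vartheta_1+i\eta .
\]
Since $\tau^2-s^2\ge\tau L^5N^{-2/3}$, we have
\[
\frac{(1+q)\eta}{qs}=\frac{L^3\tau^2}{N(\tau^2-s^2)^{3/2}}\le L^{-9/2}.
\]
In particular $\eta\le L^{-9/2}s$. Also $\eta\ge s/N\ge N^{-D-4}$. So \eqref{eq:loop} applies at $\omega$, with $\psi=C_0\sqrt q/L^2$. From $\sin\omega=s+O(\eta)$ we get $|h^2+q|\le C(1+q)\eta/s\le CL^{-9/2}q$. Writing $h_N(\omega)=x+iy$, we conclude that
\[
|(x+iy)^2+q|\le\psi x+CL^{-4}q .
\]
The real part gives $y^2\ge q+x^2-\psi x-CL^{-4}q\ge q/2$. The imaginary part gives $x(2|y|-\psi)\le CL^{-4}q$, and so $x\le CL^{-4}\sqrt q$. On the other hand, the atom of $\nu$ at $\vartheta_1$ alone gives
\[
x\ge\frac{\coth\eta}{2N'}\ge\frac1{3N\eta}=\frac{\sqrt q}{3L^3}.
\]
These bounds are contradictory for large $N$.

\textbf{Step 4: the locations.} Let $\theta_*=\arcsin\tau_0$, and define $\chi_i\in[\theta_*,\pi/2]$ by $\rho(\chi_i)=i/N$. By \eqref{eq:count}, $|\rho(\vartheta_i)-\rho(\chi_i)|\le CL\log N/N$. On $[\theta_*,\pi/2]$, concavity of the sine and $1-\tau_0\ge\epsilon$ give
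\[
1-\tau_0^2/\sin^2x\ge\sin x-\tau_0\ge c(x-\theta_*).
\]
So $\rho(x')-\rho(x)\ge c(x'-x)^{3/2}$ for $\theta_*\le x\le x'\le\pi/2$. As $\rho$ vanishes on $[0,\theta_*]$, it follows that
\[
|\max(\vartheta_i,\theta_*)-\chi_i|\le C(L\log N/N)^{2/3}.
\]
By Step 3, replacing $\vartheta_i$ with $\max(\vartheta_i,\theta_*)$ changes its sine by at most $L^5N^{-2/3}$. $\square$

\subsection{The real perceptron}

\emph{Proof of Lemma 3 for $k>0$.} This case is known, and we recall the argument of \cite{Stojnic} because Lemma 4 builds on it. Write $F=F_G$. With $g,\xi,\xi'$ as in Gordon's inequality, define for $t>0$
\[
\widetilde F(t)=\max_{|w|=1}\min_{u\in S_+}\langle u,Gw-t\one\rangle,\qquad Y(t)=|\xi'|+\min_{u\in S_+}\langle u,\xi-t\one\rangle .
\]
Exchanging the maximum and minimum in $\widetilde F(t)$ gives $F(t)$. The events $\widetilde F(t)\ge0$, $\gamma(G)\ge t$ and $F(t)\ge0$ coincide. Apply Gordon's inequality to $G$, and then to $-G^T$ with the roles of $u$ and $w$ exchanged. In the stochastic order this gives
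\begin{equation}\label{eq:sandwich}
\widetilde F(t)+g\preceq Y(t)\preceq F(t)+g .
\end{equation}
Since $g$ is symmetric and independent of $G$, for every $x$ we have
\begin{equation}\label{eq:tails}
\PP(\widetilde F(t)\ge x)\le2\PP(Y(t)\ge x),\qquad\PP(F(t)\le x)\le2\PP(Y(t)\le x).
\end{equation}
Outside an event of probability $2^{-P}$, $Y(t)=|\xi'|-|(t\one-\xi)_+|$. Hence $Y(t)/\sqrt d\to1-\sqrt{\alpha m(t)}$ in probability. Deviations have exponentially small probability because $Y(t)$ is $\sqrt2$-Lipschitz in $(\xi,\xi')$. As $m$ is continuous, \eqref{eq:tails} with $x=0$ and $t=k\pm\delta$ proves the claim for small $\delta$. $\square$

\emph{Proof of Lemma 3 for $k<0$.} By monotonicity in $P$, it suffices to treat $P=\lfloor\alpha d\rfloor$ for each $\alpha\ne a(k)$. Call an event \emph{overwhelming} if its probability is at least $1-Ce^{-cd}$. The event $\|G\|\le C\sqrt d$ is overwhelming.

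\textbf{Step 1: the ground state.} Let $\mathcal E_d=\min_{|w|=1}d^{-1}\sum_\mu\phi_k((Gw)_\mu)$. When $\|G\|\le C\sqrt d$, the function being minimized is $C$-Lipschitz in $w$. For $b\ge1$, a cap of radius $1/b$ has measure at least $(3b)^{-d}$. So the left side of \eqref{eq:pressure} with $\phi=-b\phi_k$ lies between $-b\mathcal E_d-C-\log(3b)$ and $-b\mathcal E_d$.

Let $d\to\infty$ and then $b\to\infty$. We find that the limit in \eqref{eq:aneg} exists and that $\mathcal E_d\to\mathcal E(\alpha,k)$ in probability. In particular $\mathcal E$ is nonnegative and nondecreasing in $\alpha$. Deviations have exponentially small probability, since $\mathcal E_d$ is $Cd^{-1/2}$-Lipschitz in $G$.

If $\alpha<1$, then $G$ has a kernel and $\gamma(G)\ge0$. So $a(k)\ge1$, and the lemma holds for such $\alpha$. Assume from now on that $\alpha\ge1$.

To see that $a(k)<\infty$, let $2c_0=\E\phi_k(Z)>0$. Take a $(c_0/6)$-net of the sphere with at most $(18/c_0)^d$ points. For large $\alpha$, Hoeffding's inequality shows that with overwhelming probability $\sum_\mu\phi_k((Gw)_\mu)\ge c_0P$ on the whole net. This sum is $3P$-Lipschitz in $w$ when $\|G\|\le3\sqrt P$. Hence $\mathcal E(\alpha,k)\ge c_0\alpha/2>0$ for large $\alpha$.

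If $\gamma(G)\ge k-\delta$, then $\mathcal E_d\le\alpha\delta$. For $\alpha>a(k)$, the lemma therefore holds with any $\delta<\mathcal E(\alpha,k)/\alpha$.

It remains to treat $1\le\alpha<a(k)$. Fix $\epsilon\in(0,1/5)$ with $\alpha/(1-5\epsilon)<a(k)$. Let $G_0$ consist of the first $d_0=\lfloor(1-5\epsilon)d\rfloor$ columns of $G$, and regard $\R^{d_0}$ as a subspace of $\R^d$.

\textbf{Step 2: an approximate solution.} Let $R(G_0)=\min_{|w|=1}|(k\one-G_0w)_+|$. We show that for each fixed $\delta>0$ the event $R(G_0)\le\delta\sqrt d$ is overwhelming.

Fix $t\in(0,1)$. Apply Step 1 in dimension $d_0$, at a density between $\alpha/(1-5\epsilon)$ and $a(k)$. With probability tending to one, some unit $w$ has $\sum_\mu\phi_k((G_0w)_\mu)\le t^2d$. At most $td$ coordinates of $G_0w$ are then below $k-t$. Reversing the signs of the corresponding rows makes these coordinates positive, and the resulting matrix has $R\le t\sqrt P$.

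There are at most $(e\alpha/t)^{td}$ sets of at most $td$ rows, and reversing a fixed set preserves the law of $G_0$. Hence $\PP(R(G_0)\le t\sqrt P)\ge\frac12(e\alpha/t)^{-td}$ for large $d$. As $R$ is $1$-Lipschitz, Gaussian concentration forces
\[
\E R(G_0)\le t\sqrt P+\sqrt{2td\log(e\alpha/t)+2\log2}.
\]
Since $t$ is arbitrary, $\E R(G_0)=o(\sqrt d)$. A second use of concentration proves the claim.

\textbf{Step 3: two uniform estimates.} For small constants $t,\eta>0$, depending only on $\alpha$ and $\epsilon$, the following events are overwhelming.
\begin{enumerate}
\item[(a)] Every $u\in\R^P$ with at most $(1-\epsilon)d$ nonzero coordinates satisfies $|G^Tu|\ge t\sqrt d\,|u|$.
\item[(b)] For every unit $w\in\R^{d_0}$, at most $(1-4\epsilon)d$ coordinates of $G_0w$ lie in $[k-\eta,k+\eta]$.
\end{enumerate}
We work on the event $\|G\|\le C\sqrt d$. A standard Gaussian vector in $\R^n$ lies in a given ball of radius $x\sqrt n$ with probability at most $(Cx)^n$. If (a) fails, then for some support, some point $u$ of a $t$-net of the unit vectors with that support has $|G^Tu|\le Ct\sqrt d$. This has probability at most $2^P(3/t)^{(1-\epsilon)d}(Ct)^d$.

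If (b) fails, there are a point $w$ of an $\eta$-net and a set $I$ of $\lceil(1-4\epsilon)d\rceil$ rows with $|(G_0w-k\one)_I|\le C\eta\sqrt d$. This has probability at most $2^P(3/\eta)^{(1-5\epsilon)d}(C\eta)^{(1-4\epsilon)d}$. Both bounds are below $e^{-d}$ when $t$ and $\eta$ are small.

\textbf{Step 4: interpolation.} We use a duality argument of Kashin type; compare \cite{LV}. Assume (a) and $\|G\|\le C\sqrt d$. We claim that for every set $I$ of at most $(1-2\epsilon)d$ rows and every $y\in\R^I$, there is $v\in\R^d$ with
\begin{equation}\label{eq:interp}
(Gv)_I=y,\qquad|v|+\max_{\mu\notin I}|(Gv)_\mu|\le C|y|/\sqrt d .
\end{equation}
Consider the compact convex set $\{(Gv)_I:|v|\le1,\ |(Gv)_\mu|\le1\text{ for }\mu\notin I\}$. By the minimax theorem, its support function at $u\in\R^I$ is
\begin{equation}\label{eq:support}
\inf_{u'\in\R^{I^c}}\big(|G^T(u+u')|+\|u'\|_1\big).
\end{equation}
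Removing the $\lfloor\epsilon d\rfloor$ coordinates of $u'$ with largest absolute value leaves a vector of Euclidean norm at most $\|u'\|_1/\sqrt{\epsilon d}$. Apply (a) to $u$ together with the removed coordinates. This gives $|G^T(u+u')|\ge t\sqrt d\,|u|-C\|u'\|_1$. So \eqref{eq:support} is at least $c\sqrt d\,|u|$, and the set contains the ball of radius $c\sqrt d$ about the origin. Scaling gives \eqref{eq:interp}.

\textbf{Step 5: repair.} The constants below do not depend on $\delta$, which we take small. By Step 2, choose a unit $w\in\R^{d_0}$ with $|(k\one-Gw)_+|\le\delta\sqrt d$. Let $I=\{\mu:(Gw)_\mu\le k+\eta\}$. By (b),
\[
\#I\le(1-4\epsilon)d+\delta^2d/\eta^2\le(1-3\epsilon)d .
\]
Let $y$ be the restriction of $((k+\delta)\one-Gw)_+$ to $I$, so that $|y|\le2\delta\sqrt d$. By \eqref{eq:interp} there is $v$ with $|v|\le C\delta$ such that $G(w+v)$ is at least $k+\delta$ on $I$ and at least $k+\eta-C\delta$ off $I$.

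We must still restore the norm. Choose a set $I'$ of $\lfloor\epsilon d\rfloor$ rows disjoint from $I$. Apply \eqref{eq:interp} on $I\cup I'$ to the indicator of $I'$. We obtain $v'$ with $(Gv')_I=0$, with $\max_\mu|(Gv')_\mu|\le C$, and with $|v'|\ge|Gv'|/\|G\|\ge c$. Replacing $v'$ by $-v'$ if necessary, we may assume $\langle v',w+v\rangle\ge0$.

Put $w'=w+v+C_1\sqrt\delta\,v'$. For a large constant $C_1$ we have $|w'|^2\ge(1-C\delta)^2+C_1^2c^2\delta\ge1$. The vector $Gw'$ is at least $k+\delta$ on $I$. Off $I$ it is at least $k+\eta-C\sqrt\delta\ge k+\delta$. Since $k+\delta<0$ and $|w'|\ge1$, the unit vector $w'/|w'|$ satisfies the same bounds. Thus $\gamma(G)\ge k+\delta$. $\square$

\emph{Proof of Lemma 4.} We keep the notation $F,\widetilde F,Y$ from the case $k>0$ above. Here $P/d\to1/m$. Let $f(t)=1-\sqrt{m(t)/m}$. Then $Y(t)/\sqrt d\to f(t)$ in probability, $f(k)=0$ and $f'(k)<0$.

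\textbf{Step 1: equality of the two values.} By Lemma 3 at margin $k/2$, we have $\gamma(G)>0$ with probability tending to one. On this event, $\widetilde F(t)<0$ implies $\widetilde F(t)=F(t)$. Indeed, $-\widetilde F(t)$ is then the minimum of the convex function $w\mapsto|(t\one-Gw)_+|$ on the unit sphere. By \eqref{eq:dual}, its minimum on the unit ball is $-F(t)>0$. The function vanishes somewhere in $\R^d$, so its minimum on the ball cannot be attained in the interior. With \eqref{eq:tails}, we get uniformly in $t>0$
\begin{equation}\label{eq:equal}
\PP\big(F(t)\ne\widetilde F(t)\big)\le2\PP(Y(t)\ge0)+o(1).
\end{equation}

\textbf{Step 2: the slope.} By \eqref{eq:tails}, $F(t)/\sqrt d\ge f(t)-o_{\PP}(1)$ for each $t>0$. For $t>k$, \eqref{eq:tails} and \eqref{eq:equal} give the matching upper bound. The upper bound extends to $t=k$ because $F$ is $\sqrt P$-Lipschitz in $t$.

Fix $s>0$ and $\delta\in(0,k)$, and let $t_s=k+s/\sqrt d$. The function $F$ is concave, so for large $d$
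\[
\frac{F(k+\delta)-F(k)}{\delta\sqrt d}\le\frac{F(t_s)-F(k)}s\le\frac{F(k)-F(k-\delta)}{\delta\sqrt d}.
\]
The left side tends to $f(k+\delta)/\delta$ in probability. The right side is at most $-f(k-\delta)/\delta+o_{\PP}(1)$. Letting $\delta\to0$, we obtain
\begin{equation}\label{eq:slope}
F(t_s)=F(k)+sf'(k)+o_{\PP}(1).
\end{equation}

\textbf{Step 3: deconvolution.} The Lindeberg theorem and the delta method give
\[
|\xi'|-\sqrt d\Rightarrow\mathcal N(0,\tfrac12),\qquad|(t_s\one-\xi)_+|-\sqrt{Pm(t_s)}\Rightarrow\mathcal N\Big(0,\frac{\Var[(k-Z)_+^2]}{4m}\Big).
\]
These variables are independent, and the two variances sum to $1+\sigma^2/(8m)$. Hence
\[
Y(t_s)\Rightarrow\mathcal N\big(b+sf'(k),\,1+\sigma^2/(8m)\big).
\]
By \eqref{eq:sandwich} and \eqref{eq:equal}, the distribution functions of $F(t_s)+g$ and $Y(t_s)$ differ by at most $2\PP(Y(t_s)\ge0)+o(1)$. Since $f'(k)<0$, this bound vanishes when $d\to\infty$ and then $s\to\infty$. Together with \eqref{eq:slope}, this shows that
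\[
F(k)+g\Rightarrow\mathcal N\big(b,\,1+\sigma^2/(8m)\big).
\]
Finally, $g$ is a standard normal variable independent of $F(k)$. Dividing characteristic functions proves the lemma. $\square$

\section{Gardner volumes}

\emph{Proof of Theorem 2.} Let $V_G(t)$ be the fraction of the unit sphere of $\R^d$ on which $Gw\ge t\one$. The Gardner formula (\cite{ST}; see \cite[Chapter 8]{Talagrand} for Gaussian patterns) states the following. If $t>0$ and $P/d\to\alpha'\in(0,1/m(t))$, then $d^{-1}\log V_G(t)$ converges in probability to the finite number
\[
\mathcal G(\alpha',t)=\inf_{0\le q<1}\Big\{\alpha'\,\E\log\Phi\Big(\frac{\sqrt q\,Z-t}{\sqrt{1-q}}\Big)+\frac12\Big(\frac q{1-q}+\log(1-q)\Big)\Big\}.
\]
Take $d=2N-P$ and $\alpha'=\alpha/(2-\alpha)$. The hypothesis $\alpha<\alpha_r$ says that $\alpha'<1/m(k)$. The function $\mathcal G(\alpha',\cdot)$ is an infimum of concave functions and is finite near $k$, so it is continuous at $k$.

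For each fixed $\delta>0$, the Proposition gives $V_G(k+\delta)\le V_r\le V_G(k-\delta)$ with probability tending to one. Letting $N\to\infty$ and then $\delta\to0$, we obtain $N^{-1}\log V_r\to(2-\alpha)\,\mathcal G(\alpha',k)$ in probability, which is the stated limit. $\square$

\end{document}
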